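\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfPsi}{\boldsymbol{\Psi}}

\title{A geometric series proof of well-posedness for stochastic elliptic
boundary value problems with lower-bounded random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the well-posedness theorem of Nouy and
Soize for a stochastic diffusion equation. The coefficient is a measurable
symmetric matrix-valued field with a deterministic positive lower bound and a
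finite random upper bound, on which no moment condition is imposed. Division by
the upper bound turns the equation into one that is solved by a geometric
series. This one formula gives the solution for each sample, its measurability,
its bound and the weak-stochastic equation. The Lax--Milgram theorem, the closed
range theorem, density arguments and stability estimates are not used. The
Galerkin error estimates of Nouy and Soize follow in a few lines. One of their
auxiliary assertions, that density of the approximation spaces in the unweighted
space implies convergence of a subsequence, is shown to be false. It is proved
under the assumption of density in the space weighted by the upper bound.
\end{abstract}

\subsection*{Notations}

Vectors are in boldface and matrices are between brackets.\\
$\|\cdot\|_2$, $\|\cdot\|_F$: Euclidean (or induced operator) norm and Frobenius norm.\\
$[A]\le[B]$: order of symmetric matrices as quadratic forms.\\
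$D$: nonempty bounded open subset of $\RR^n$.\\
$\|G\|_\infty$: essential supremum of $\|G(\bfx)\|_F$ over $D$.\\
$V$: the space $H^1_0(D)$, with inner product
$(v,w)=\int_D\nabla v\cdot\nabla w\,d\bfx$ and norm $\|\cdot\|$.\\
$H^{-1}(D)$: dual of $V$, with the dual norm.\\
$E$: expectation on a probability space $(\Omega,\Gamma)$.\\
$1_{\gamma\le\tau}$: indicator function of the event $\{\gamma\le\tau\}$.

\section{Introduction}

For the purpose of statistical identification, Nouy and Soize \cite{NS}
introduced a parameterized class of non-Gaussian matrix-valued random fields
$[C]$ and studied the problem
\begin{equation}\label{pde}
-\mathrm{div}([C]\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,
\end{equation}
with $f\in H^{-1}(D)$. These fields satisfy
$\alpha[I_n]\le[C]\le\gamma[I_n]$, in which $\alpha>0$ is a constant and
$\gamma$ is a finite random variable that need not be integrable. The main
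theorem of their analysis \cite[Propositions 5--7]{NS} says that \eqref{pde} has
exactly one weak solution in $X=V\otimes L^2_\Gamma$, that this solution solves
\eqref{pde} for almost every sample, and that it has finite energy. The
difficulty is that the bilinear form is in general unbounded on $X$, so that the
theory of uniformly bounded coefficients \cite{BTZ} does not apply.

Concerning the existing proofs of such results, three routes can be
distinguished. In \cite{NS}, where the general result of \cite{MS11} is also
invoked, the form is viewed as a densely defined operator, and surjectivity is
derived from its adjoint and the closed range theorem. A second route, used for
log-normal fields in \cite{Git}, works in the energy space. To reach the present
statement, one must show that this space is complete, and then localize the
equation in order to recover the samples and to admit every test function in
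$X$. The third route, which is the shortest that we know of, applies the
Lax--Milgram theorem to each sample and integrates \cite{Git,MS11,Cha,PS}. It
needs a separate proof that the solution is measurable. This is obtained, for
instance, from a stability estimate and the measurability of the coefficient
with values in $L^\infty(D)$ (see \cite[Section 2]{BCDM} and
\cite[Remark 1.2]{PS}), or from the measurable projection theorem
\cite[Remark 2.5]{BM}.

Concerning the ideas used below, all of them are classical. The reduction of a
coercive problem to a contraction is found in \cite{LS}. That the fixed point of
a random contraction is measurable, as a limit of iterates, is the principle of
\v{S}pa\v{c}ek and Han\v{s}, surveyed in \cite{BR}. Iteration around a
homogeneous reference medium is standard in micromechanics \cite{MoS}. The
closest works are the Neumann expansions for uniformly bounded random or
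parametric coefficients, see \cite{BCh} and especially \cite[Section 3]{BC}, in
which the reference medium is deterministic. Our observation is that the random
reference medium $\gamma[I_n]$ makes the expansion a complete proof of the
theorem of \cite{NS}. The ratio $1-\alpha/\gamma$ of the series may be
arbitrarily close to $1$, but the prefactor $1/\gamma$ compensates for this
exactly.

The paper contains:
\begin{enumerate}
\item the bounds $\alpha$ and $\gamma$ for the class of \cite{NS}, derived from
its definition in Section~\ref{S2};
\item the proof of the main theorem, which is Proposition~\ref{main} in
Section~\ref{S31};
\item the Galerkin analysis, in Section~\ref{S32}.
\end{enumerate}

Concerning (ii), the only tools are the Riesz representation in $V$, Fubini's
theorem and the sum of a geometric series. No result of \cite{NS} is used.

Concerning (iii), we recover the two estimates of Proposition 8 of \cite{NS}, as
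well as its Propositions 9 and 10. The last assertion of that Proposition 8
deduces convergence of a subsequence from density in $X$. It cannot be recovered,
because it is false (Proposition~\ref{counter}). We prove it under density in the
space weighted by $\gamma$, and we give conditions under which the weighted and
polynomial spaces proposed in \cite{NS} have this property.

\section{The class of random fields and its bounds}\label{S2}

This section only serves to check that the class satisfies the hypothesis of
Section~\ref{S3}. The bounds and their constants are those of \cite{NS}, except
for the value of $\overline\gamma$.

\subsection{Exponential type and square type representations}

Let $\Omega=\RR^{N_g}\times\RR^\nu$, with points $\omega=(\bfy,\bfz)$, carry a
product probability measure $\Gamma=\Gamma_{N_g}\otimes\Gamma_\nu$. The law
$\Gamma_{N_g}$ of the germ has finite moments of all orders, the basic case being
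the standard Gaussian law. Let $\bfPsi(\bfy)$ be a finite vector of polynomials
that are orthonormal for $\Gamma_{N_g}$. Let $[M(\bfz)]$ be a measurable matrix
with $m$ orthonormal columns, such as the parametrization of the Stiefel manifold
used in \cite{NS}. Put $(\eta_1,\dots,\eta_m)^T=[M(\bfz)]^T\bfPsi(\bfy)$ and
\[
[G(\bfx,\omega)]=[G_0(\bfx)]+\sum_{i=1}^m\sqrt{\sigma_i}\,[G_i(\bfx)]\,\eta_i(\omega),
\]
in which $\sigma_i>0$ and the $[G_i]$ are bounded measurable symmetric
$(n\times n)$ matrix fields. The coefficient is
\begin{equation}\label{class}
[C]=\frac1{1+\varepsilon}\,[\underline L]^T\{\varepsilon[I_n]+[K_0]\}[\underline L].
\end{equation}
Here $\varepsilon>0$, and $[\underline L(\bfx)]$ is measurable with
$\underline k_0[I_n]\le[\underline L]^T[\underline L]\le\underline k_1[I_n]$ for
positive constants $\underline k_0,\underline k_1$. There are two choices for
$[K_0]$.
\begin{itemize}
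\item \emph{Exponential type}: $[K_0]=\exp([G])$.
\item \emph{Square type}: $[K_0]=[L]^T[L]$, in which $[L]$ is upper triangular,
$[L]_{jk}=[G]_{jk}$ for $j<k$, and $[L]_{jj}=\sqrt{h_j([G]_{jj})}$. The functions
$h_j$ are positive and increasing, with $h_j(t)\le c_j+c_ht^2$.
\end{itemize}

\subsection{Deterministic lower bound and random upper bound}

Set $\gamma_0=\sum_jc_j$, $\gamma_1=\max\{c_h,1/2\}$,
$\alpha=\underline k_0\,\varepsilon/(1+\varepsilon)$, and
\[
\delta=\|G_0\|_\infty+\sum_{i=1}^m\sqrt{\sigma_i}\,\|G_i\|_\infty|\eta_i|,
\qquad
s=\|G_0\|_\infty+\sum_{i=1}^m\sqrt{\sigma_i}\,\|G_i\|_\infty .
\]
Let $b(t)=\sqrt n\,e^t$ for the exponential type and
$b(t)=\gamma_0+\gamma_1t^2$ for the square type, and define
\[
\gamma=\frac{\underline k_1}{1+\varepsilon}\{\sqrt n\,\varepsilon+b(\delta)\},
\qquad
\overline\gamma=\frac{\underline k_1}{1+\varepsilon}\{\sqrt n\,\varepsilon+b(s)\}.
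\]

\begin{lemma}\label{bounds}
The field \eqref{class} is jointly measurable and has the following properties.
\begin{enumerate}
\item For every $\omega$ and almost every $\bfx$, $[C]\ge\alpha[I_n]$ and
$\|C\|_F\le\gamma(\omega)<\infty$.
\item For the square type,
$\int\gamma(\bfy,\bfz)\,\Gamma_{N_g}(d\bfy)\le\overline\gamma$ for every $\bfz$.
\item All moments of $\gamma$ are finite for the square type. The same holds in
the log-normal case, that is, for the exponential type with $\Gamma_{N_g}$
Gaussian and $\bfPsi$ of degree one.
\end{enumerate}
\end{lemma}

\begin{proof}
The field is a composition of measurable maps.

(i) The lower bound follows from $[K_0]\ge0$. We have $\|G\|_F\le\delta$. For the
exponential type, the eigenvalues of $[K_0]$ are thus at most $e^\delta$. For the
square type, $\|K_0\|_F\le\|L\|_F^2\le\gamma_0+\gamma_1\|G\|_F^2$. In both cases
$\|K_0\|_F\le b(\delta)$, and $\|\underline L\|_2^2\le\underline k_1$ gives
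$\|C\|_F\le\gamma$.

(ii) For fixed $\bfz$, each $\eta_i$ has norm $1$ in $L^2_{\Gamma_{N_g}}$, so
$\delta$ has norm at most $s$.

(iii) Since $|\eta_i|\le\|\bfPsi(\bfy)\|_2$, we have
$\delta\le s\max\{1,\|\bfPsi(\bfy)\|_2\}$. Hence $\gamma$ grows at most
polynomially in $\bfy$ in the first case and at most exponentially in the second,
uniformly in $\bfz$.
\end{proof}

\section{Solution of the boundary value problem}\label{S3}

From now on, $(\Omega,\Gamma)$ may be any probability space and
$f\in H^{-1}(D)$. The standing hypothesis is the following.
\begin{quote}
(H) The symmetric matrix $[C(\bfx,\omega)]$ is jointly measurable. There are a
constant $\alpha>0$ and a finite measurable function $\gamma$ such that, for
every $\omega$,
$\alpha[I_n]\le[C(\bfx,\omega)]\le\gamma(\omega)[I_n]$ for almost every $\bfx$.
\end{quote}
If the bounds only hold almost surely, a null set is removed from $\Omega$. By
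Lemma~\ref{bounds}(i), both types of representation satisfy (H).

\subsection{Analysis of the stochastic problem}\label{S31}

\paragraph{Strong-stochastic problem.}
Let $C(v,w;\omega)=\int_D\nabla w\cdot[C(\bfx,\omega)]\nabla v\,d\bfx$. For a
given $\omega$, one seeks $u(\omega)\in V$ with
\begin{equation}\label{strong}
C(u(\omega),w;\omega)=f(w)\qquad\text{for all } w\in V.
\end{equation}

\paragraph{Weak-stochastic problem.}
Fix an orthonormal basis $(e_i)$ of $V$. A map $v:\Omega\to V$ is measurable when
its coordinates $v_i=(v,e_i)$ are. The Hilbert space $X=V\otimes L^2_\Gamma$
consists of the measurable maps with $\|v\|_X^2=E(\|v\|^2)<\infty$, identified
when they agree almost surely. For measurable $v$ and $w$, the function
\begin{equation}\label{meas}
C(v,w):\ \omega\longmapsto C(v(\omega),w(\omega);\omega)
=\lim_{k\to\infty}\sum_{i,j\le k}v_i(\omega)\,w_j(\omega)\,C(e_i,e_j;\omega)
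\end{equation}
is measurable, because each $C(e_i,e_j;\cdot)$ is measurable by Fubini's theorem.
Put $a(v,w)=E(C(v,w))$ when this function is integrable, and $F(v)=E(f(v))$. One
seeks $u\in X$ with
\begin{equation}\label{weak}
a(u,v)=F(v)\qquad\text{for all } v\in X,
\end{equation}
the existence of the left-hand side being part of the requirement. For a weight
$B$ equal to $[C]$, $\gamma$, $\gamma[C]$ or $\gamma^2$, we write $X^{(B)}$ for
the subspace of $X$ on which
$\|v\|_{X^{(B)}}^2=E(\int_D\nabla v\cdot B\nabla v\,d\bfx)$ is finite.

\paragraph{Solution of both problems.}
The Riesz representation defines $g\in V$, and a bounded operator $T(\omega)$ on
$V$, by
\begin{equation}\label{T}
(g,w)=f(w),\qquad
(T(\omega)v,w)=(v,w)-\frac{C(v,w;\omega)}{\gamma(\omega)}.
\end{equation}
Since $F$ is the inner product in $X$ with the constant map $g$, we have
$\|g\|=\|f\|_{H^{-1}}=\|F\|_{X'}$.

\begin{proposition}[Main theorem; Propositions 5--7 of \cite{NS}]\label{main}
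Under (H), the series
\begin{equation}\label{series}
u(\omega)=\frac1{\gamma(\omega)}\sum_{k=0}^\infty T(\omega)^kg
\end{equation}
converges in $V$ for every $\omega$, and the following statements hold.
\begin{enumerate}
\item For every $\omega$, $u(\omega)$ is the unique solution of \eqref{strong},
and $\|u(\omega)\|\le\|f\|_{H^{-1}}/\alpha$.
\item The map $u$ belongs to $X$, it is the unique solution of \eqref{weak}, and
$\|u\|_X\le\|F\|_{X'}/\alpha$.
\item We have $u\in X^{(C)}$. Moreover, $u\in X^{(\gamma C)}$ if
$\gamma\in L^1_\Gamma$, and $u\in X^{(\gamma^2)}$ if $\gamma\in L^2_\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $(Tv,w)=\int_D\nabla w\cdot([I_n]-[C]/\gamma)\nabla v\,d\bfx$, and the
symmetric matrix in this integral has its eigenvalues in $[0,1-\alpha/\gamma]$.
By the Cauchy--Schwarz inequality, $\|T\|\le1-\alpha/\gamma<1$. After division by
$\gamma$, Eq.~\eqref{strong} reads $u-Tu=g/\gamma$. Its unique solution is
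therefore the geometric series \eqref{series}, and
\[
\|u\|\le\frac{\|g\|}{\gamma}\sum_{k=0}^\infty\Big(1-\frac\alpha\gamma\Big)^k
=\frac{\|g\|}{\alpha}.
\]

(ii) If $v$ is measurable, so is $Tv$, whose coordinates are
$v_i-C(v,e_i)/\gamma$. Thus every term of \eqref{series} is measurable, and so is
the sum. By (i), $u\in X$ with the stated bound. For $v\in X$, the choice
$w=v(\omega)$ in \eqref{strong} gives $C(u,v)=f(v)$. The right-hand side is
integrable, and taking expectations gives \eqref{weak}. If $\tilde u$ is another
solution and $v=u-\tilde u$, then
$\alpha\|v\|_X^2\le a(u,v)-a(\tilde u,v)=0$.

(iii) For every $\omega$,
\begin{equation}\label{energy}
\alpha\|u\|^2\le C(u,u)=(g,u)\le\kappa,\qquad\kappa:=\|f\|_{H^{-1}}^2/\alpha .
\end{equation}
Multiply by $1$, $\gamma$ or $\gamma^2$ and take expectations.
\end{proof}

\begin{rem}
In the usual sample-by-sample proof, an existence theorem produces $u(\omega)$,
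and a second argument must then find out how it depends on $\omega$. Here the
formula that proves existence displays this dependence. The only measurability
property of the coefficient that enters is \eqref{meas}, which is already needed
to write down the form $a$.
\end{rem}

\begin{rem}
Any $F\in X'$ has the form $F(v)=E((g,v))$ with $g\in X$ and
$\|g\|_X=\|F\|_{X'}$. With $g(\omega)$ in place of $g$, the proofs of (i) and
(ii) give $\|u(\omega)\|\le\|g(\omega)\|/\alpha$ and show that (ii) holds for
every such $F$. This is the surjectivity for which the closed range theorem is
invoked in \cite{NS}.
\end{rem}

\subsection{Galerkin approximation}\label{S32}

All approximation spaces are finite-dimensional. The Galerkin approximation in
$X_N$ is the element $u_N\in X_N$ with $a(u_N,v)=F(v)$ for all $v\in X_N$. As in
\cite{NS}, the error estimates come from Galerkin orthogonality and from a
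splitting at the level $\gamma=\tau$. Hypothesis (H) and Eq.~\eqref{energy} give
\begin{equation}\label{tail}
\alpha\|v\|_X^2\le\|v\|_{X^{(C)}}^2\le\|v\|_{X^{(\gamma)}}^2,
\qquad
\|u\,1_{\gamma>\tau}\|_{X^{(C)}}^2\le\kappa\,\Gamma(\gamma>\tau),
\end{equation}
and the last quantity tends to $0$ as $\tau\to\infty$.

\subsubsection{Case of subspaces of $X^{(\gamma)}$}

\begin{proposition}\label{cea}
Assume (H) and $X_N\subset X^{(\gamma)}$. Then $u_N$ exists, is unique, and
\begin{equation}\label{best}
\sqrt\alpha\,\|u-u_N\|_X\le\|u-u_N\|_{X^{(C)}}=\inf_{v\in X_N}\|u-v\|_{X^{(C)}}.
\end{equation}
If $\bigcup_NX_N$ is dense in $X^{(\gamma)}$, then a subsequence of $(u_N)$
converges to $u$ in $X^{(C)}$ and in $X$. If the spaces are also nested, the
whole sequence converges.
\end{proposition}

\begin{proof}
The form $a$ is the inner product of $X^{(C)}$. This space contains $u$ and
$X_N$, and $F=a(u,\cdot)$. So $u_N$ is the orthogonal projection of $u$ onto
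$X_N$, which gives \eqref{best}. Since $u\,1_{\gamma\le\tau}\in X^{(\gamma)}$,
Eq.~\eqref{tail} yields
\[
\|u-u_N\|_{X^{(C)}}\le\sqrt{\kappa\,\Gamma(\gamma>\tau)}
+\inf_{v\in X_N}\|u\,1_{\gamma\le\tau}-v\|_{X^{(\gamma)}} .
\]
Each $X_N$ is closed and nowhere dense in the infinite-dimensional space
$X^{(\gamma)}$, so the union stays dense when finitely many $X_N$ are omitted.
The infimum therefore has lower limit $0$ as $N\to\infty$, and limit $0$ for
nested spaces. Then let $\tau\to\infty$.
\end{proof}

\begin{proposition}\label{spaces}
Assume (H). Let $X_N=V_N\otimes W_N$ with $V_N\subset V$.
\begin{enumerate}
\item \emph{(Weighted spaces)} If $W_N=\gamma^{-1/2}\widetilde W_N$ with
$\widetilde W_N\subset L^2_\Gamma$, then $X_N\subset X^{(\gamma)}$.
\item \emph{(Polynomial spaces)} Suppose that $\Gamma$ is a Borel measure on
$\Omega=\RR^{N_g}\times\RR^\nu$ with finite moments of all orders, and that
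$\gamma\in L^2_\Gamma$. If $W_N$ consists of piecewise polynomials with finitely
many pieces, then $X_N\subset X^{(\gamma)}$.
\item \emph{(Convergence)} Let $(V_N)$ and $(W_N)$ be nested, with $\bigcup_NV_N$
dense in $V$. In case (i), suppose that $\bigcup_N\widetilde W_N$ is dense in
$L^2_\Gamma$. In case (ii), suppose that $\bigcup_NW_N$ contains all polynomials
and that $E(e^{t\|\omega\|_2})<\infty$ for some $t>0$. Then $u_N\to u$ in
$X^{(C)}$ and in $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Multiplication by $\sqrt\gamma$ is an isometry from $X^{(\gamma)}$ onto $X$. The
inclusion thus follows from $\sqrt\gamma\,W_N\subset L^2_\Gamma$. This is the
assumption in (i). In (ii), it holds because $\sqrt\gamma$ and the elements of
$W_N$ belong to $L^4_\Gamma$.

For (iii), by Proposition~\ref{cea} it suffices that $\bigcup_N\sqrt\gamma\,W_N$
be dense in $L^2_\Gamma$. Only case (ii) needs an argument, and it is the
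classical one from the moment problem (compare \cite{EMSU}). Let
$\varphi\in L^2_\Gamma$ be orthogonal to $\sqrt\gamma\,P$ for every polynomial
$P$. By H\"older's inequality with exponents $2,4,4$, the function
$\varphi\sqrt\gamma\,e^{t\|\omega\|_2/4}$ is integrable. The Fourier transform of
the finite signed measure $\varphi\sqrt\gamma\,\Gamma$ is therefore real analytic.
All its derivatives vanish at the origin, so it is zero, and $\varphi=0$.
\end{proof}

By Lemma~\ref{bounds}(iii), the condition $\gamma\in L^2_\Gamma$ holds for the
square type and in the log-normal case, so that (ii) contains Proposition 9 of
\cite{NS}. The exponential moment is finite when each of $\Gamma_{N_g}$ and
$\Gamma_\nu$ is Gaussian or has bounded support.

\subsubsection{Case of arbitrary subspaces of $X$}

For $X_N\subset X$ and $\tau>0$, the space $X_N^\tau=1_{\gamma\le\tau}X_N$ is
contained in $X^{(\gamma)}$. Let $u_N^\tau$ be the Galerkin approximation in
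$X_N^\tau$.

\begin{proposition}[Proposition 10 of \cite{NS}]\label{trunc}
Under (H),
\[
\|u-u_N^\tau\|_{X^{(C)}}^2\le\tau\inf_{v\in X_N}\|u-v\|_X^2
+\|u\,1_{\gamma>\tau}\|_{X^{(C)}}^2 .
\]
If $\bigcup_NX_N$ is dense in $X$, then $N(\tau)$ can be chosen so that
$u_{N(\tau)}^\tau\to u$ in $X^{(C)}$ as $\tau\to\infty$.
\end{proposition}

\begin{proof}
Apply \eqref{best} in $X_N^\tau$ with the competitor $v\,1_{\gamma\le\tau}$,
$v\in X_N$. Its error is $u-v$ on $\{\gamma\le\tau\}$, where $[C]\le\tau[I_n]$,
and it is $u$ elsewhere. This gives the estimate. Choose $N(\tau)$ so that the
distance in $X$ from $u$ to $X_{N(\tau)}$ is at most $1/\tau$. By \eqref{tail},
the right-hand side is then at most $1/\tau+\kappa\,\Gamma(\gamma>\tau)$.
\end{proof}

\subsection{Remarks about the density assumption}

Proposition 8 of \cite{NS} asserts the convergence of a subsequence when
$X_N\subset X^{(\gamma)}$ and $\bigcup_NX_N$ is only dense in $X$. It is known
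that stochastic Galerkin methods can fail to converge in the absence of uniform
bounds \cite{MS13}, and that Galerkin approximations of an unbounded operator can
have the wrong limit (see, e.g., \cite{FBL}). The next example shows that failure
occurs within the class \eqref{class}, in spite of its uniform lower bound.

\begin{proposition}\label{counter}
There are a field of exponential type on $D=(0,1)$ and nested spaces
$X_N=V_N\otimes W_N\subset X^{(\gamma)}$, whose union is dense in $X$, such that
$\inf_N\|u-u_N\|_X>0$ for every $f\ne0$.
\end{proposition}

\begin{proof}
Take $n=m=1$, $\varepsilon=\sigma_1=1$, $\underline L=G_1=1$, $G_0=0$, a standard
Gaussian germ, and $\bfPsi(\bfy)=\bfy$. Then $\eta=\eta_1$ is a standard Gaussian
variable, the coefficient is $c=(1+e^\eta)/2$, the solution is $u=g/c$, and
$\gamma$ is integrable. Let $\theta=e^{\eta^2/4}\,1_{\eta>0}$. Integration
against the Gaussian density gives
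\[
E(\theta)<\infty,\qquad E(\theta^2)=\infty,\qquad E(\theta^2/c)<\infty .
\]

The space $W=\{\varphi\in L^\infty_\Gamma:\ E(\theta\varphi)=0\}$ is dense in
$L^2_\Gamma$. Indeed, let $\varphi$ be bounded and let
$\theta_k=\theta\,1_{\theta\le k}$ for $k\ge2$. The function
$\varphi-E(\theta\varphi)\,\theta_k/E(\theta_k^2)$ belongs to $W$, and its
distance to $\varphi$ is $|E(\theta\varphi)|\,E(\theta_k^2)^{-1/2}$, which tends
to $0$. Choose a sequence in $W$ that is dense in $L^2_\Gamma$, let $W_N$ be the
span of its first $N$ terms, and let $V_N=\mathrm{span}\{e_1,\dots,e_N\}$. The
spaces $X_N$ are nested, they lie in $X^{(\gamma)}$, and their union is dense
in $X$.

Every $v\in X_N$ satisfies $E(\theta\,(g,v))=0$. By the Cauchy--Schwarz
inequality,
\[
0<\|g\|^2E(\theta/c)=E\big(\theta\,(g,u-u_N)\big)
\le\|g\|\,E(\theta^2/c)^{1/2}\,\|u-u_N\|_{X^{(C)}} .
\]
The error in $X^{(C)}$ is thus bounded below independently of $N$. So is the error
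in $X$, because Galerkin orthogonality gives
\[
\|u-u_N\|_{X^{(C)}}^2=a(u,u-u_N)=F(u-u_N)\le\|g\|\,\|u-u_N\|_X .\qedhere
\]
\end{proof}

\section{Conclusion}

For a measurable symmetric coefficient with a deterministic positive lower bound
and a finite random upper bound $\gamma$, the solution of the stochastic
diffusion equation is the geometric series \eqref{series}. The well-posedness
theorem of Nouy and Soize has been read off from this formula, at full strength
and for both types of representation. Their Galerkin error estimates and the
convergence of their truncated method have been recovered. For the method without
truncation, density of the approximation spaces in $X^{(\gamma)}$ ensures the
convergence of a subsequence, whereas density in $X$ does not.

\end{document}
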